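# Exact Tensor Completion over Dynamic Graphs: A Deflated Regularization Approach with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $m\times n\times T$ tensor of tubal rank $r$ whose two factors are smooth on graphs that change over time. Three questions about this model have been open: (1) whether the graphs reduce the number of entries needed; (2) whether an efficient algorithm can realize the reduction; (3) which feature of the dynamics sets the cost. We show that fitting the factor model exactly is NP-hard. Nevertheless, a sequence of semidefinite programs converges linearly to the tensor itself, from a sample in which a coherence parameter of the graph model replaces $m$ and $n$. We then locate the threshold for exact recovery. Suppose that the graphs have $k$ communities, among which a fraction $f$ of the vertices mix, and that the factors are Gaussian. Every method needs order $r(k+r/f)T$ entries, and our algorithm succeeds within a factor $r\cdot\mathrm{polylog}$ of that number. Neither bound depends on how fast the graphs change. In contrast, a single moving vertex can raise the requirement from about $kT$ to about $mT$.

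## 1. Introduction

An incoherent $m\times n\times T$ tensor of tubal rank $r$ can be recovered from about $r(m+n)T$ random entries, up to logarithms (Zhang and Aeron 2017, Lu et al. 2018). For rating data, this means several ratings from each user in each period. Similarity graphs are used in the hope of needing far fewer.

Wang et al. (2023) pointed out that such graphs evolve along the time mode. They write $\mathcal X=\mathcal W*\mathcal H^\top$ and ask that, in each period, adjacent users have similar slices of $\mathcal W$, and adjacent items similar slices of $\mathcal H$. Their bound on the per-entry error from $N$ samples is of order $rmT\log((m+n)T)/N$. The graphs enter through a multiplicative constant that is studied by simulation, and the bound does not vanish with the noise. Their algorithm is shown to approach Nash points of a nonconvex objective.

There is a structural obstacle to going further. Tubal rank is defined one frequency at a time, whereas a dynamic graph acts one period at a time. For a static graph the two structures commute, and one can pass to a smaller tensor. For a changing graph they do not. The tensor is then a convolution of two unknown sequences that lie in moving subspaces, and its own slices need not be smooth on any of the graphs.

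This leaves three questions:

- Can dynamic graphs give exact recovery from far fewer than $(m+n)T$ entries?
- Can this be done in polynomial time?
- Is the cost set by the speed of change, or by something else?

Our contributions are the following.

1. We prove that exact fitting of the factor model is NP-hard, even at tubal rank one with all entries observed (Proposition 1).
2. We give a polynomial-time algorithm that recovers the tensor without finding factors of width $r$. It converges linearly from $\widetilde O(\kappa^2\mu r^2KT)$ entries and is stable under noise (Theorem 1). Here $\kappa$ and $\mu$ measure conditioning and incoherence, and $K$ is a new *joint coherence* of the graphs and the factors.
3. We bound $K$ in terms of the graphs alone (Theorem 2), and prove a lower bound for all estimators (Theorem 3).
4. For graphs with $k$ communities that are mixed by a fraction $f$ of the vertices, these results place the threshold at
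$$N^*=r\,(k+r/f)\,T,$$
up to one factor of $r$ and logarithms (Theorem 4). The time scale of the graphs does not appear. The term $r^2T/f$ can be much larger than the number of parameters, which is at most $2rkT$.

Section 2 fixes notation and Section 3 describes the graph model. Section 4 presents the algorithm and its convergence, Section 5 determines the sample complexity, and Section 6 concludes. All proofs are in the supplementary material at the end.

### 1.1. Relevant Literature

#### 1.1.1. Completion with Fixed Side Information

Known row and column subspaces reduce the sample size of matrix completion (Xu et al. 2013, Chen 2015). Yang and Ma (2026) keep this reduction under noise, using $\widetilde O(\kappa^2\mu^2r^2k)$ entries for incoherent $k$-dimensional subspaces. Li and Ng (2026) treat Tucker tensors with a known subspace in one mode. Static graphs are analyzed for matrices by Rao et al. (2015), Ahn et al. (2018) and Wang et al. (2025), and are used for CP tensors by Guan et al. (2020). In all of these works the side information is fixed in time.

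#### 1.1.2. Blind Deconvolution and Reweighted Relaxations

Lifting a convolution with subspace constraints to a semidefinite program is due to Ahmed et al. (2014). Their guarantee, like the multichannel guarantee of Lee et al. (2016), uses random subspaces and identifies the factors. Penalizing the component outside an estimated signal space is an idea found in subspace methods for channel identification (Moulines et al. 1995), reweighted trace minimization (Fazel et al. 2003) and the truncated nuclear norm (Hu et al. 2013).

Our proofs borrow three tools. The first is the optimistic rate of Srebro et al. (2010), which Foygel and Srebro (2011) applied to matrix completion. The second is iteration of the matrix Khintchine inequality (Haagerup and Pisier 1993). The third is the Jacobian test for completability (Singer and Cucuringu 2010).

The present setting differs in two ways. The subspaces are deterministic and vary in time, and the factors need not be identifiable. To our knowledge, no earlier exact recovery theorem obtains a reduced sample size from a changing graph in this model.

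## 2. Notations and Preliminaries

### 2.1. Notations

Time is indexed by $\mathbb Z_T$, and $|\tau|$ is the cyclic distance from $\tau$ to $0$. A tensor $\mathcal A$ has frontal slices $A_t$ and horizontal slices $\mathcal A_{i::}$. Its *width* is its number of lateral slices. We put $D=mnT$ and $d=(m+n)T\ge3$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.2. Tensor Singular Value Decomposition

We use the t-product of Kilmer and Martin (2011):
$$(\mathcal A*\mathcal B)_t=\sum_\tau A_{t-\tau}B_\tau,\qquad (\mathcal A^\top)_t=A_{-t}^\top .$$
On the Fourier slices $\widehat A_\omega=\sum_te^{-2\pi\mathrm i\omega t/T}A_t$, these operations are matrix multiplication and conjugate transposition. We have $\|\mathcal A\|_F^2=T^{-1}\sum_\omega\|\widehat A_\omega\|_F^2$, and we set $\|\mathcal A\|=\max_\omega\|\widehat A_\omega\|$. Thus $\|\mathcal A*\mathcal B\|_F$ is at most both $\|\mathcal A\|\|\mathcal B\|_F$ and $\|\mathcal A\|_F\|\mathcal B\|$.

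The t-SVD is the SVD of every Fourier slice, chosen conjugate-symmetrically so that its factors are real. The tubal rank is the largest rank of a Fourier slice. If $S$ denotes the cyclic shift in time, then
$$(\mathcal W*\mathcal H^\top)_{ijt}=\langle\mathcal W_{i::},S^t\mathcal H_{j::}\rangle. \tag{1}$$

For $\mathcal W$ of width $r$, let $\operatorname{span}\mathcal W=\{\mathcal W*\mathbf c:\mathbf c\in\mathbb R^{r\times1\times T}\}$. For a linear subspace $\mathbb A\subseteq\mathbb R^{m\times1\times T}$, let $\mathbb A^r$ be the set of tensors of width $r$ with lateral slices in $\mathbb A$. The *row coherence* of $\mathbb A$ is
$$\ell(\mathbb A)=m\max_i\ \max_{\mathbf v\in\mathbb A,\ \|\mathbf v\|_F=1}\|\mathbf v_{i::}\|_F^2\ \in[1,m].$$
On the item side, $n$ replaces $m$.

### 2.3. Problem Formulation

We are given subspaces $\mathbb U\subseteq\mathbb R^{m\times1\times T}$ and $\mathbb V\subseteq\mathbb R^{n\times1\times T}$, which Section 3 derives from the graphs. We observe
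$$y_l=\mathcal X_{x_l}+\sigma\xi_l+b_l,\qquad l=1,\dots,N,\quad N\ge3 .$$
The positions $x_l=(i_l,j_l,t_l)$ are independent and uniform. The $\xi_l$ are standard Gaussians, independent of each other and of the positions. The $b_l$ are arbitrary and represent model error. The *noiseless* case is $\sigma=0$ and $b_l=0$.

**Assumption 1.** We have $\mathcal X=\mathcal W*\mathcal H^\top$ with $\mathcal W\in\mathbb U^r$ and $\mathcal H\in\mathbb V^r$. Every Fourier slice of $\mathcal W$ and of $\mathcal H$ has $r$ singular values in $[\kappa^{-1/2},1]$. The width-$r$ singular tensors $\mathcal U,\mathcal V$ of $\mathcal X$ satisfy $\|\mathcal U_{i::}\|^2\le\mu r/m$ and $\|\mathcal V_{j::}\|^2\le\mu r/n$ for all $i,j$.

**Definition 1 (joint coherence).** $K=\max\{\ell(\mathbb U+\operatorname{span}\mathcal W),\ \ell(\mathbb V+\operatorname{span}\mathcal H)\}$.

## 3. Tensor Completion over Dynamic Graphs

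### 3.1. Smoothness in the Time Domain

Let $L_t$ be the Laplacian of the user graph in period $t$, possibly aggregated over a window. The similarity penalty of Wang et al. (2023) is
$$R(\mathcal W)=\sum_t\operatorname{tr}(W_t^\top L_tW_t). \tag{2}$$
They optimize and analyze a linear function of $\mathcal W*\mathcal W^\top$, which equals (2) when the transform mixes only periods with the same Laplacian. Under the Fourier transform, such an identity requires all $L_t$ to be equal. Indeed, a cyclic shift of $\mathcal W$ leaves $\mathcal W*\mathcal W^\top$ unchanged, whereas (2) is shift-invariant only in that case. We therefore work with (2) itself.

Let $P_t$ project onto the eigenvectors of $L_t$ with eigenvalue at most a chosen cutoff, and set
$$\mathbb U=\{\mathbf v:\ P_t\mathbf v_t=\mathbf v_t\text{ for all }t\}.$$
Then $\ell(\mathbb U)=m\max_{i,t}(P_t)_{ii}$. The item graph defines $\mathbb V$ in the same way.

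With cutoff zero, $\mathbb U^r$ is the zero set of (2). It consists of the factors that are constant, in each period, on the connected components. We call these components *communities*, and we use cutoff zero whenever we speak of them. If each period has $k$ communities of equal size, then $\ell(\mathbb U)=k$.

A graph is *static* if $P_t$ does not depend on $t$. In that case $\operatorname{span}\mathcal W\subseteq\mathbb U$, so the factors add nothing to $K$. For a changing graph, time shifts of $\mathcal W$ can leave $\mathbb U$. The joint coherence measures whether that departure is concentrated on a few vertices.

### 3.2. Speed and Mobility

Suppose that every period has $k$ communities of size $m/k$, and let $C_t(i)$ be the community of vertex $i$. Define the turnover among the companions of $i$ by
$$\delta_i(t,t')=\frac{|C_t(i)\setminus C_{t'}(i)|}{m/k},\qquad \bar\delta_i(\tau)=\frac1T\sum_t\delta_i(t,t-\tau).$$

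**Definition 2 (mixing graph).** Let $f,\alpha\in(0,1]$ and $1\le s\le T$. The graph is *$(f,s,\alpha)$-mixing* if:

1. its communities can be numbered so that each contains, in every period, a fixed *core* of at least $(1-f)m/k$ vertices;
2. $\bar\delta_i(1)\le1/s$ for every $i$;
3. $m^{-1}\sum_i\bar\delta_i(\tau)\ge\alpha f\min\{1,|\tau|/s\}$ for every $\tau$.

Thus $f$ is the fraction of vertices allowed to move. The parameter $s$ is the time they take to mix, which corresponds to the similarity scale of Wang et al. (2023). Change may be sudden or gradual. For $f=1$ the first condition is empty.

**Example 1.** Cut time into $T/s\ge2$ windows of length $s$, and keep the $k\ge2$ communities fixed within each window. Split a fraction $1-f$ of the vertices evenly into cores. For any two windows, let each of the $k^2$ pairs of community labels be carried by equally many of the remaining vertices. For prime $k$, one can label vertex $x\in\mathbb F_k^p$ in window $w$ by $\langle x,v_w\rangle$, with the $v_w$ pairwise linearly independent.

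Between different windows, every vertex has $\delta_i\ge f(1-1/k)$. Periods $t$ and $t-\tau$ lie in different windows for a fraction $\min\{1,|\tau|/s\}$ of all $t$. Hence the graph is $(f,s,1/2)$-mixing. The case $f=1$ models communities that are redrawn every $s$ periods.

## 4. Optimization Algorithm

### 4.1. Hardness of the Fixed-Width Model

The direct approach minimizes the squared error plus the penalties (2) over factors of width $r$. Even deciding whether the value zero is attained is hard.

**Proposition 1.** *Given two dynamic graphs and a fully observed rational tensor $\mathcal X$ of tubal rank one, it is NP-hard to decide whether $\mathcal X=\mathcal W*\mathcal H^\top$ for factors of width one with zero penalty (2). This holds for $m=n=2$, and with every yes-instance satisfying Assumption 1, after rescaling, for $\kappa=3$ and $\mu=2$.*

### 4.2. Optimization by Deflated Regularization

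We allow factors of any width. Let $\mathscr F$ be the set of pairs $(\mathcal W',\mathcal H')$ of equal width, with lateral slices in $\mathbb U$ and $\mathbb V$, such that for all $i,j$,
$$\|\mathcal W'\|\le1,\qquad\|\mathcal H'\|\le1,\qquad\|\mathcal W'_{i::}\|_F^2\le\frac{\mu r}m,\qquad\|\mathcal H'_{j::}\|_F^2\le\frac{\mu r}n .$$
The usual ridge penalty is $\|\mathcal W'\|_F^2+\|\mathcal H'\|_F^2$. We *deflate* it by removing the components in the current singular spaces. Given projector tensors $\Pi,\Pi'$, we solve
$$\min_{\mathscr F}\ \frac DN\sum_{l=1}^N\big(y_l-(\mathcal W'*\mathcal H'^\top)_{x_l}\big)^2+\lambda\Big(\|\mathcal W'-\Pi*\mathcal W'\|_F^2+\|\mathcal H'-\Pi'*\mathcal H'\|_F^2\Big) \tag{3}$$
with $\lambda=1/(256\kappa)$.

**Algorithm 1.** Set $\mathcal X^0=0$. For $q=0,1,2,\dots$:

1. Let $\Pi,\Pi'$ project onto the leading $r$ left and right singular vectors of each Fourier slice of $\mathcal X^q$, breaking ties arbitrarily.
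2. Find $(\mathcal W',\mathcal H')\in\mathscr F$ whose value in (3) is within $\epsilon_0$ of the minimum.
3. Set $\mathcal X^{q+1}=\mathcal W'*\mathcal H'^\top$.

The tensor determines $\mathcal W$ only up to multiplication by an invertible $r\times r\times T$ tensor. Finding a multiplier that agrees with the graphs is the hard step in Proposition 1. Algorithm 1 avoids it, because it carries only singular spaces from one round to the next.

### 4.3. Computational Complexity

Stack the $p$-th lateral slices of $\mathcal W'$ and $\mathcal H'$ into $\mathbf z_p\in\mathbb U\oplus\mathbb V$, and put $Z=\sum_p\mathbf z_p\mathbf z_p^\top$. Every positive semidefinite operator on $\mathbb U\oplus\mathbb V$ arises this way. The products $\mathcal W'*\mathcal W'^\top$, $\mathcal H'*\mathcal H'^\top$ and $\mathcal W'*\mathcal H'^\top$ are linear in $Z$. Hence (3) minimizes a convex quadratic function of $Z$ under linear matrix inequalities.

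The feasible set lies in $\{Z\succeq0:\operatorname{tr}Z\le2\mu r\}$ and contains $\{Z\succeq0:\operatorname{tr}Z\le1/d\}$. The ellipsoid method (Grötschel et al. 1988) therefore performs step 2 in time polynomial in the input size and $\log(1/\epsilon_0)$. As usual, we treat singular value decompositions as exact.

### 4.4. Convergence to the True Tensor

**Theorem 1.** *Let $\mathbb U,\mathbb V$ be arbitrary subspaces, and let Assumption 1 hold. If*
$$\frac N{\log^3N}\ge C\kappa^2\mu r^2KT\log d,$$
*then with probability at least $1-d^{-2}$, for all $q\ge0$,*
$$\frac{\|\mathcal X^q-\mathcal X\|_F^2}D\le2^{-q}\frac{\|\mathcal X\|_F^2}D+C\left(\sigma^2\,\frac{\kappa^2\mu r^2KT\log d}N+\frac1N\sum_lb_l^2+\frac{\epsilon_0}D\right).$$

In the noiseless case, one fixed sample determines $\mathcal X$ exactly. Any relative accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ rounds.

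The terms $b_l$ cover approximate smoothness. Suppose that the data come from $\mathcal X^\circ=\mathcal W^\circ*\mathcal H^{\circ\top}$ and the cutoff is $\lambda_0>0$. Projecting $\mathcal W^\circ$ onto $\mathbb U^r$ moves it by at most $(R(\mathcal W^\circ)/\lambda_0)^{1/2}$, and likewise for $\mathcal H^\circ$. If the projected factors satisfy Assumption 1, the theorem applies to their product $\mathcal X$, and $N^{-1}\sum_lb_l^2$ has mean $\|\mathcal X^\circ-\mathcal X\|_F^2/D$.

## 5. Theoretical Analysis

### 5.1. Bounding the Joint Coherence by the Graph

Write $P_t^\perp=I-P_t$, and define
$$\Gamma_{t,\tau}=P_t^\perp P_{t-\tau}P_t^\perp,\qquad\gamma_\tau=\sum_t\operatorname{tr}\Gamma_{t,\tau},\qquad\Lambda=\{\tau:\gamma_\tau>0\}.$$
The number $\gamma_\tau$ is the total change at lag $\tau$. Two ratios describe how this change is distributed:
$$\rho=m\max_i\max\left\{\max_{\tau\in\Lambda}\sum_t\frac{(\Gamma_{t,\tau})_{ii}}{\gamma_\tau},\ \max_t\sum_{\tau\in\Lambda}\frac{(\Gamma_{t,\tau})_{ii}}{\gamma_\tau}\right\},\qquad\vartheta=\sum_{\tau\in\Lambda}\frac{\max_t\|\Gamma_{t,\tau}\|}{\gamma_\tau}.$$
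The first is large when a few vertices or periods carry most of the change. The second is small when the change involves many directions. Both are zero for a static graph. Neither is affected by multiplying all the $\Gamma_{t,\tau}$ at one lag by a positive constant.

We call $\mathcal W$ a *Gaussian factor* if $W_t=(4\dim\mathbb U)^{-1/2}P_tZ_t$, where the $Z_t\in\mathbb R^{m\times r}$ have independent standard Gaussian entries.

**Theorem 2.** *Let $P_t$, $t\in\mathbb Z_T$, be any orthogonal projections, with average rank $\bar k$. Suppose that $\bar k\ge C(r+\log d)$ and $r\vartheta\log^2d\le c$. With probability at least $1-d^{-2}$, a Gaussian factor has the following properties.*

1. *It satisfies the user-side conditions of Assumption 1 with $\kappa=16$ and $\mu r=C(r+\log d)\,\ell(\mathbb U)/\bar k$.*
2. *$\ell(\mathbb U+\operatorname{span}\mathcal W)\le C\big(\ell(\mathbb U)+r\rho\log d\big)$.*
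3. *$\dim(\mathbb U+\operatorname{span}\mathcal W)=\dim\mathbb U+r|\Lambda|$.*

**Lemma 1.** *An $(f,s,\alpha)$-mixing graph has $\Lambda=\mathbb Z_T\setminus\{0\}$,*
$$\rho\le\frac{C\log d}{\alpha f}\qquad\text{and}\qquad\vartheta\le\frac{C\log d}{\alpha k}.$$

### 5.2. A Lower Bound

Define
$$\nu=\max_{\mathcal W\in\mathbb U^r}\dim(\mathbb U+\operatorname{span}\mathcal W)-\dim\mathbb U .$$

**Theorem 3.** *Let both graphs have $k\ge r$ communities, of any sizes, in every period. Let $(\mathcal W,\mathcal H)$ have a density on $\mathbb U^r\times\mathbb V^r$, and let the observations be noiseless. Consider any estimator, which may know the graphs.*

1. *If $N<rkT$, it equals $\mathcal X$ with probability zero.*
2. *Suppose that the communities of each graph contain nonempty fixed cores, and that at most a fraction $f$ of the users, and of the items, lie outside the cores. If $N<r\nu/(4f)$, it equals $\mathcal X$ with probability at most $1/2$. Moreover, $\nu\ge T/2$ unless the user graph is static.*

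### 5.3. Main Theorem

**Theorem 4.** *Let $T\ge2$, and let both graphs have $k\ge C\alpha^{-1}r\log^3d$ communities of equal size in every period. Let the user graph be $(f,s,\alpha)$-mixing, and let the item graph be static or $(f,s',\alpha)$-mixing. Let $\mathcal W,\mathcal H$ be independent Gaussian factors, and let the observations be noiseless. Put*
$$N^*=r\,(k+r/f)\,T .$$

1. *If $N/\log^3N\ge C\alpha^{-1}rN^*\log^4d$, then with probability at least $1-3d^{-2}$, Algorithm 1 recovers $\mathcal X$ to any relative accuracy $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.*
2. *If $N<N^*/9$, every estimator fails to recover $\mathcal X$ with probability at least $1/2$.*

**Remark 1 (speed).** The scales $s$ and $s'$ occur in neither bound. For bounded $r$, $1/f$ and $1/\alpha$, the threshold is $kT$ up to logarithms, whether the communities are redrawn once or in every period.

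A reduction to fixed side information cannot achieve this. In Example 1, the normalized community indicators of two windows have cross-Gram matrix $(1-f)I+(f/k)\mathbf1\mathbf1^\top$. Together the windows therefore span a space of dimension $1+(k-1)T/s$. Tensors of tubal rank $r$ over that fixed space have at least $r(k-1)T^2/s$ degrees of freedom.

**Remark 2 (mobility).** The threshold is not monotone in the amount of change. For bounded $r$, two static graphs need about $kT$ entries. If one user changes community once, Theorem 3 requires $rmT/8$ entries. As more users mix, the threshold falls back to $kT$.

The reason is that the cores reveal the factors only up to an invertible $r\times r\times T$ multiplier. The entries of a moving vertex depend on that multiplier, and only entries of moving vertices reveal it. This concerns recovery of the whole tensor. A rare moving vertex contributes little to the mean squared error.

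## 6. Conclusion

Dynamic graphs permit exact completion in polynomial time from a number of entries that depends only logarithmically on the numbers of users and items. For mixing community graphs, the cost is set by the number of communities and the fraction of vertices that move, and not by their speed.

The upper and lower bounds still differ by a factor $r$ and by logarithms. The upper bound needs well-conditioned factors, and the semidefinite programs are expensive at large scale. Closing the gap and finding a first-order method with the same guarantee remain open.

## Supplementary Material: Proofs

### A. Two Published Inequalities

For $d_1\times d_2$ matrices $A_\beta$, call $v=\max\{\|\sum_\beta A_\beta A_\beta^\top\|,\|\sum_\beta A_\beta^\top A_\beta\|\}$ their *variance*.

**Fact 1 (Tropp 2012, Theorem 1.5).** *If the $g_\beta$ are independent standard Gaussian or Rademacher variables, then*
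$$\mathbb P\Big(\Big\|\sum_\beta g_\beta A_\beta\Big\|\ge u\Big)\le(d_1+d_2)e^{-u^2/(2v)} .$$

By integration, the $L_p$ norm of $\|\sum_\beta g_\beta A_\beta\|$ is at most $C\sqrt{v(p+\log(d_1+d_2))}$.

**Fact 2 (Srebro et al. 2010, Theorem 1, for the squared loss with target zero).** *Let $\mathscr H$ be a class of functions with $h^2\le M$. Let*
$$\mathfrak R=\sup_{x_1,\dots,x_N}\mathbb E\sup_{h\in\mathscr H}\frac1N\Big|\sum_lg_lh(x_l)\Big|,$$
*where the $g_l$ are independent Rademacher variables. For an i.i.d. sample, with probability at least $1-e^{-u}$, every $h\in\mathscr H$ satisfies*
$$\mathbb Eh^2\le\frac2N\sum_lh(x_l)^2+C\Big(\mathfrak R^2\log^3N+\frac{Mu}N\Big).$$

### B. Proof of Proposition 1

Given nonzero integers $u_1,\dots,u_p$ and $2\le q\le p$, it is NP-hard to decide whether some $q$ of them sum to zero. To see this, append the negated target to a Subset Sum instance and try every $q$.

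Put $T=p+1$, $\epsilon=1/(4\sum_l|u_l|)$ and $x(z)=\prod_l(1+\epsilon u_lz)$. Identify tubes with polynomials modulo $z^T-1$. Let $\mathcal X_{11:}=x$, and let the other three tubes be zero. Join the two users in period $t$ unless $t\in\{0,2,3,\dots,q\}$. Join the two items in period $t$ unless $-t\in\{0,\dots,p-q\}$.

A factorization of width one reads $\mathcal X_{ij:}=w_i(z)h_j(z^{-1})$. Every subproduct of $x$ has modulus in $[3/4,e^{1/4}]$ on the unit circle. In particular, $x$ is invertible modulo $z^T-1$. Hence $w_1$ and $h_1$ are invertible, and $w_2=h_2=0$.

Zero penalty now means that $w_1$ has degree at most $q$ and no linear term, and that $h_1(z^{-1})$ reduces to a polynomial of degree at most $p-q$. Their product has degree less than $T$, so it equals $x$ in $\mathbb R[z]$. Thus $w_1$ is a nonzero multiple of a product of exactly $q$ of the factors $1+\epsilon u_lz$. Its linear term vanishes exactly when those $u_l$ sum to zero.

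Conversely, any such subset gives a factorization with zero penalty. The bound on subproducts gives $\kappa\le(4e^{1/4}/3)^2<3$, and $\mu=2$ is immediate. ∎

### C. Proof of Theorem 1

For a subspace $\mathbb A$, let $\mathsf B(\mathbb A;a,p)$ be the set of tensors $\mathcal E$, of any width, with lateral slices in $\mathbb A$ and
$$\|\mathcal E\|_F\le a,\qquad\sqrt m\max_i\|\mathcal E_{i::}\|_F\le p .$$
On the item side, $n$ replaces $m$.

**Lemma 2.** *Fix any positions $x_1,\dots,x_N$. There are matrices $\Theta_l$ of size at most $mT\times nT$, with variance at most*
$$N\max\{p^2a'^2\ell(\mathbb A'),\ p'^2a^2\ell(\mathbb A)\},$$
*such that for all real $g_l$ and all $\mathcal E\in\mathsf B(\mathbb A;a,p)$, $\mathcal E'\in\mathsf B(\mathbb A';a',p')$ of equal width,*
$$\sqrt{mn}\,\Big|\sum_lg_l(\mathcal E*\mathcal E'^\top)_{x_l}\Big|\le2\Big\|\sum_lg_l\Theta_l\Big\| .$$

*Proof.* Let $A_l:\mathbb A\to\mathbb R^T$ send $\mathbf v$ to $\sqrt m\,\mathbf v_{i_l::}$. Let $B_l:\mathbb A'\to\mathbb R^T$ send $\mathbf v$ to $\sqrt n\,S^{t_l}\mathbf v_{j_l::}$. Then $\|A_l\|^2\le\ell(\mathbb A)$ and $\|B_l\|^2\le\ell(\mathbb A')$. Define
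$$\Sigma=\frac I{a^2}+\frac1{Np^2}\sum_lA_l^\top A_l,\qquad\Sigma'=\frac I{a'^2}+\frac1{Np'^2}\sum_lB_l^\top B_l,\qquad\Theta_l=\Sigma^{-1/2}A_l^\top B_l\Sigma'^{-1/2}.$$
Let $E,E'$ be the matrices whose columns are the lateral slices of $\mathcal E,\mathcal E'$ in orthonormal coordinates. The constraints give $\|\Sigma^{1/2}E\|_F^2\le2$ and $\|\Sigma'^{1/2}E'\|_F^2\le2$. By (1),
$$\sqrt{mn}\,(\mathcal E*\mathcal E'^\top)_{x_l}=\langle A_lE,B_lE'\rangle=\langle\Sigma^{1/2}E,\Theta_l\Sigma'^{1/2}E'\rangle,$$
which proves the inequality. Since $B_l\Sigma'^{-1}B_l^\top\preceq a'^2\ell(\mathbb A')I$,
$$\sum_l\Theta_l\Theta_l^\top\preceq a'^2\ell(\mathbb A')\,\Sigma^{-1/2}\Big(\sum_lA_l^\top A_l\Big)\Sigma^{-1/2}\preceq Np^2a'^2\ell(\mathbb A')I .$$
The bound on $\sum_l\Theta_l^\top\Theta_l$ is symmetric. ∎

Let $\Pi_\star=\mathcal U*\mathcal U^\top$ and $\Pi'_\star=\mathcal V*\mathcal V^\top$. These project onto $\operatorname{span}\mathcal W$ and $\operatorname{span}\mathcal H$, whose row coherences are at most $\mu r$. For a pair in $\mathscr F$, define
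$$\Delta=\mathcal W'*\mathcal H'^\top-\mathcal X,\qquad\mathcal E=\mathcal W'-\Pi_\star*\mathcal W',\qquad\mathcal E'=\mathcal H'-\Pi_\star'*\mathcal H',$$
$$a^2=\|\Delta\|_F^2+\|\mathcal E\|_F^2+\|\mathcal E'\|_F^2,\qquad\|\Delta\|_\Omega^2=\frac DN\sum_l\Delta_{x_l}^2 .$$

**Lemma 3.** *Put $\psi=\mu r^2KT\log d/N$. With probability at least $1-d^{-2}$, every pair in $\mathscr F$ satisfies*
$$\|\Delta\|_F^2\le2\|\Delta\|_\Omega^2+C\psi\,a^2\log^3N,\qquad\frac DN\Big|\sum_l\xi_l\Delta_{x_l}\Big|\le Ca\sqrt{D\psi}. \tag{4}$$

*Proof.* **Step 1: decomposition.** Since $\mathcal X=\Pi_\star*\mathcal X*\Pi_\star'$,
$$\Delta=(\Pi_\star*\Delta*\mathcal V)*\mathcal V^\top+\mathcal E*(\Pi_\star'*\mathcal H')^\top+(\Pi_\star*\mathcal W')*\mathcal E'^\top+\mathcal E*\mathcal E'^\top. \tag{5}$$
Let $\mathbb A=\mathbb U+\operatorname{span}\mathcal W$ and $\mathbb A'=\mathbb V+\operatorname{span}\mathcal H$. The factors of the four terms lie in the following sets.

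| Term | Left factor | Right factor |
|---|---|---|
| 1, 2 | $\mathsf B(\mathbb A;a,a\sqrt K)$ | $\mathsf B(\operatorname{span}\mathcal H;\sqrt r,\sqrt{\mu r})$ |
| 3 | $\mathsf B(\operatorname{span}\mathcal W;\sqrt r,\sqrt{\mu r})$ | $\mathsf B(\mathbb A';a,a\sqrt K)$ |
| 4 | $\mathsf B(\mathbb A;a,2\sqrt{\mu r})$ | $\mathsf B(\mathbb A';a,2\sqrt{\mu r})$ |

The row bounds $a\sqrt K$ follow from Definition 1, applied to each lateral slice. Next, $\Pi_\star*\mathcal W'=\mathcal U*(\mathcal U^\top*\mathcal W')$ with $\|\mathcal U^\top*\mathcal W'\|\le1$. Its Frobenius norm and row norms are therefore at most those of $\mathcal U$. The same holds on the item side. The row bounds for term 4 follow by the triangle inequality.

**Step 2: one scale.** For $a>0$, let $\mathscr D(a)$ be the set of all sums of four products with factors as in the table. For each term, Lemma 2 gives variance at most $4Na^2\mu r^2K$, whatever the positions are. By Fact 1, the class $\sqrt D\,\mathscr D(a)$ has $\mathfrak R^2\le Ca^2\psi$. By (1) and Definition 1, the squared entries in this class are at most $25a^2\mu rKT$.

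Fact 2 with $u=10\log d$ now gives the first inequality in (4) on $\mathscr D(a)$. Lemma 2 and Fact 1, applied conditionally on the positions, give the second. Each fails with probability at most $d^{-10}$.

**Step 3: all scales.** Put $a_0=\sqrt{\mu r/K}$. Every feasible pair has $\|\Delta\|_F\le2\sqrt{\mu r}$ and $\|\mathcal E\|_F,\|\mathcal E'\|_F\le\sqrt{\mu r}$. Hence $a\le3\sqrt K\,a_0$. Take a union bound over the scales $2^ja_0$ with $0\le j\le\lceil\log_2(3\sqrt K)\rceil$.

If $a\ge a_0$, use the smallest scale that is at least $a$. If $0<a<a_0$, then $(a_0/a)\Delta\in\mathscr D(a_0)$. To see this, multiply the left factors of terms 1, 2 and 4, and the right factor of term 3, by $a_0/a$. The rescaled left factor of term 4 has row bound $a_0\sqrt K=\sqrt{\mu r}$, as required. Both inequalities in (4) are homogeneous in $(\Delta,a)$, so they pass to $\Delta$. The case $a=0$ is trivial. ∎

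*Proof of Theorem 1.* Work on the event of Lemma 3. The true pair lies in $\mathscr F$, because $\mathcal W=\mathcal U*(\mathcal U^\top*\mathcal W)$ and $\|\mathcal W\|\le1$, and likewise for $\mathcal H$.

Fix a round, and put $e=\|\mathcal X^q-\mathcal X\|_F$. Write $\Pi^\perp$ for the projector complementary to $\Pi$. The Eckart–Young theorem in each frequency gives $\|\Pi^\perp*\mathcal X^q\|_F\le e$, so $\|\Pi^\perp*\mathcal X\|_F\le2e$. The lower bounds on singular values then give
$$\|\Pi^\perp*\mathcal W\|_F\le2\sqrt\kappa\,e,\qquad\|\Pi_\star^\perp*\Pi\|_F=\|\Pi^\perp*\Pi_\star\|_F\le2\kappa e .$$
The equality holds because both projectors have rank $r$ in every frequency. The same bounds hold on the item side.

Let $J$ be the expression multiplying $\lambda$ in (3), evaluated at the new pair. At the true pair, that expression is at most $8\kappa e^2$. Since $\|\mathcal W'\|\le1$, we have $\|\mathcal E\|_F\le\|\Pi^\perp*\mathcal W'\|_F+2\kappa e$, and similarly for $\mathcal E'$. Hence
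$$a^2\le\|\Delta\|_F^2+2J+16\kappa^2e^2. \tag{6}$$

Put $\chi^2=(D/N)\sum_lb_l^2$ and $\zeta=C\sigma\sqrt{D\psi}$. Compare the values of (3) at the new pair and the true pair. Use the second inequality in (4), together with $2(D/N)\sum_lb_l\Delta_{x_l}\le2\chi^2+\frac12\|\Delta\|_\Omega^2$. This gives
$$\tfrac12\|\Delta\|_\Omega^2+\lambda J\le8\lambda\kappa e^2+2\zeta a+2\chi^2+\epsilon_0 .$$

Put $\eta=1/(256\kappa^2)\le\lambda$. By the assumed sample size, (4) gives $\|\Delta\|_F^2\le2\|\Delta\|_\Omega^2+\eta a^2$. Since $8\zeta a\le\eta a^2+16\zeta^2/\eta$,
$$\|\Delta\|_F^2+4\lambda J\le2\eta a^2+32\lambda\kappa e^2+16\zeta^2/\eta+8\chi^2+4\epsilon_0 .$$
Insert (6). The term $4\eta J$ is absorbed on the left, and $32\eta\kappa^2+32\lambda\kappa=1/4$. As $1-2\eta\ge1/2$, we obtain
$$\|\mathcal X^{q+1}-\mathcal X\|_F^2\le\tfrac12\|\mathcal X^q-\mathcal X\|_F^2+C(\kappa^2\sigma^2D\psi+\chi^2+\epsilon_0).$$
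Iterating from $\mathcal X^0=0$ and dividing by $D$ proves the theorem. ∎

### D. Proof of Theorem 2

We drop the scalar normalization, so that $W_t=P_tZ_t$. Each event below fails with probability at most $d^{-4}$.

**Step 1: conditioning and incoherence.** For a unit vector $x\in\mathbb C^r$, the variable $\|\widehat W_\omega x\|$ has second moment $\bar kT$. It is a $\sqrt T$-Lipschitz function of the Gaussian entries. By Gaussian concentration, it lies in $[7/8,9/8]\sqrt{\bar kT}$ except with probability $2e^{-c\bar k}$. Take a union bound over the frequencies and over a $1/8$-net of size at most $17^{2r}$. All singular values then lie in $[1/2,2]\sqrt{\bar kT}$. After normalization this gives $\kappa=16$.

Row $i$ of $\widehat W_\omega$ has $r$ independent complex Gaussian entries, each with second moment $\sum_t(P_t)_{ii}\le T\ell(\mathbb U)/m$. Hence all rows, in all frequencies, have squared norm at most $C(r+\log d)T\ell(\mathbb U)/m$. Dividing by the smallest squared singular value proves part 1.

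**Step 2: the departure from $\mathbb U$.** Let $P$ be the orthogonal projection onto $\mathbb U$. The $t$-th slice of $P^\perp(\mathcal W*\mathbf c)$ is $P_t^\perp\sum_\tau W_{t-\tau}\mathbf c_\tau$, and lags outside $\Lambda$ contribute zero. If $\Lambda$ is empty, parts 2 and 3 follow at once. Otherwise, define $G:\mathbb R^{\Lambda\times r}\to\mathbb R^{T}\otimes\mathbb R^m$ by
$$(G\mathbf c)_t=P_t^\perp\sum_{\tau\in\Lambda}\gamma_\tau^{-1/2}W_{t-\tau}\mathbf c_\tau .$$
Then $\mathbb U+\operatorname{span}\mathcal W$ is the orthogonal sum of $\mathbb U$ and the range of $G$.

Let $(\phi_{u,a})_a$ be an orthonormal basis of the range of $P_u$. Then $G=\sum_\beta g_\beta G_\beta$, with independent standard Gaussians indexed by $\beta=(u,a,l)$, $1\le l\le r$, where
$$G_{(u,a,l)}\,\mathbf e_{(\tau,l_1)}=\mathbf 1_{\{l=l_1\}}\,\gamma_\tau^{-1/2}\,\mathbf e_{u+\tau}\otimes P_{u+\tau}^\perp\phi_{u,a}.$$
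Direct summation gives
$$\sum_\beta G_\beta^\top G_\beta=I,\qquad\sum_\beta G_\beta G_\beta^\top=\bigoplus_t\ r\sum_{\tau\in\Lambda}\frac{\Gamma_{t,\tau}}{\gamma_\tau}\preceq r\vartheta I. \tag{7}$$

**Step 3: a rearranged Gram matrix.** Let $B$ have the block $G_\beta^\top G_{\beta'}$ in block row $\beta'$ and block column $\beta$. We claim that $\|B\|\le\vartheta$.

Write $\beta=(u,a,l)$ and $\beta'=(u',a',l')$. The entry in row $(\beta',\tau,l_1)$ and column $(\beta,\tau',l_2)$ is $\langle G_\beta\mathbf e_{(\tau,l_1)},G_{\beta'}\mathbf e_{(\tau',l_2)}\rangle$. It vanishes unless
$$(u'-\tau,\ l',\ l_1)=(u-\tau',\ l_2,\ l).$$
The left side depends only on the row, and the right side only on the column. After permuting rows and columns, $B$ is therefore a direct sum over the common value of this triple.

Within a summand, rows are indexed by $(\tau,a')$ and columns by $(\tau',a)$. With $t=u+\tau=u'+\tau'$, the $(\tau,\tau')$ block has entries
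$$(\gamma_\tau\gamma_{\tau'})^{-1/2}\langle P_t^\perp\phi_{t-\tau,a},P_t^\perp\phi_{t-\tau',a'}\rangle .$$
Its norm is at most $x_\tau x_{\tau'}$, where $x_\tau^2=\max_t\|\Gamma_{t,\tau}\|/\gamma_\tau$. The norm of a block matrix is at most the norm of the matrix of its block norms. Thus $\|B\|\le\sum_\tau x_\tau^2=\vartheta$.

**Step 4: $G$ is nearly an isometry.** Let $p=\lceil4\log d\rceil$, and write $\|\cdot\|_{L_p}$ for the $L_p$ norm of the spectral norm. All dimensions below are polynomial in $d$. Let $G'=\sum_\beta g'_\beta G_\beta$ be an independent copy of $G$. By Jensen's inequality, and because $(G\pm G')/\sqrt2$ are again independent copies,
$$\|G^\top G-I\|_{L_p}\le\|G^\top G-G'^\top G'\|_{L_p}\le2\|G^\top G'\|_{L_p}.$$
Given $G$, the matrix $G^\top G'$ is a Gaussian series with coefficients $G^\top G_{\beta'}$. Let $Y$ be the vertical stack of these coefficients. By (7), their variance is at most $\max\{r\vartheta\|G\|^2,\|Y\|^2\}$.

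In turn, $Y=\sum_\beta g_\beta Y_\beta$, where $Y_\beta$ is block column $\beta$ of $B$. By (7) and Step 3,
$$\sum_\beta Y_\beta^\top Y_\beta=\sum_{\beta'}G_{\beta'}^\top\Big(\sum_\beta G_\beta G_\beta^\top\Big)G_{\beta'}\preceq r\vartheta I,\qquad\sum_\beta Y_\beta Y_\beta^\top=BB^\top\preceq\vartheta^2I .$$
Since $r\vartheta\le1$, Fact 1 gives $\|G\|_{L_p}\le C\sqrt{\log d}$ and $\|Y\|_{L_p}\le C\sqrt{r\vartheta\log d}$. Applying Fact 1 conditionally on $G$ then gives
$$\|G^\top G-I\|_{L_p}\le C\sqrt{r\vartheta}\,\log d .$$
By Markov's inequality and the hypothesis, $G^\top G\succeq I/2$ except with probability $d^{-4}$. In particular, $G$ is injective, which proves part 3.

**Step 5: one vertex.** Let $G^{(i)}$ consist of the $T$ rows of $G$ that belong to vertex $i$. For this Gaussian series, both matrices in the definition of the variance are diagonal. Their entries are
$$\sum_t\frac{(\Gamma_{t,\tau})_{ii}}{\gamma_\tau}\qquad\text{and}\qquad r\sum_{\tau\in\Lambda}\frac{(\Gamma_{t,\tau})_{ii}}{\gamma_\tau}.$$
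So the variance is at most $r\rho/m$, and Fact 1 gives $m\|G^{(i)}\|^2\le Cr\rho\log d$ for all $i$.

Any $\mathbf v\in\mathbb U+\operatorname{span}\mathcal W$ equals $P\mathbf v+G\mathbf c$ for some $\mathbf c$ with $\|\mathbf c\|^2\le2\|P^\perp\mathbf v\|_F^2$. Hence
$$m\|\mathbf v_{i::}\|_F^2\le2\ell(\mathbb U)\|P\mathbf v\|_F^2+Cr\rho\log d\,\|P^\perp\mathbf v\|_F^2 ,$$
which proves part 2. ∎

### E. Proof of Lemma 1

Put $t'=t-\tau$ and $w_\tau=\min\{1,|\tau|/s\}$. The vector $P_t\mathbf e_i$ is $k/m$ times the indicator of $C_t(i)$. Therefore
$$\operatorname{tr}\Gamma_{t,\tau}=k-\operatorname{tr}(P_tP_{t'})=\frac km\sum_i\delta_i(t,t').$$
Condition 3 gives $\gamma_\tau\ge\alpha fkTw_\tau$, so $\Lambda$ consists of all nonzero lags. Next,
$$m(\Gamma_{t,\tau})_{ii}=m\|P_{t'}(P_{t'}\mathbf e_i-P_t\mathbf e_i)\|^2\le m\|P_{t'}\mathbf e_i-P_t\mathbf e_i\|^2=2k\,\delta_i(t,t').$$
The quantity $\delta_i$ is a fixed multiple of the size of a symmetric difference, so it obeys the triangle inequality. Condition 2 then gives $\bar\delta_i(\tau)\le w_\tau$. Since $s\le T$,
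$$h:=\sum_{\tau\ne0}\frac1{Tw_\tau}\le\sum_{\tau\ne0}\Big(\frac1T+\frac1{|\tau|}\Big)\le3+2\log T .$$
After multiplication by $m$, the two sums in the definition of $\rho$ are at most $2/(\alpha f)$ and $2h/(\alpha f)$.

Finally, let $\mathbf v$ be a unit vector that is constant on the communities of period $t'$. Let $\mathbf v'$ take the same values on the equally numbered communities of period $t$. The two vectors agree on the cores, and each has squared norm at most $f$ outside them. Thus $\|P_t^\perp\mathbf v\|\le\|\mathbf v-\mathbf v'\|\le2\sqrt f$. It follows that $\|\Gamma_{t,\tau}\|\le4f$ and $\vartheta\le4h/(\alpha k)$. ∎

### F. Proof of Theorem 3

Condition on the positions and on any randomness of the estimator. Let $\Phi(\mathcal W,\mathcal H)=\mathcal W*\mathcal H^\top$, and let $\Phi_\Omega$ list its sampled entries. Call a direction *hidden* if the derivative of $\Phi_\Omega$ along it is zero and that of $\Phi$ is not.

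**Step 1: hidden directions prevent recovery.** Suppose that almost every point has a hidden direction. Since $\Phi_\Omega$ is polynomial, its rank is locally constant near almost every point. The constant rank theorem gives local coordinates $(u,v)$ in which $\Phi_\Omega$ depends only on $u$. A hidden direction makes some entry of $\Phi$ strictly monotone in some coordinate of $v$, on a small box.

The estimator is constant along that coordinate, so it is correct at no more than one point on each such line. By Fubini's theorem and a countable cover, it is correct only on a null set.

**Step 2: part 1.** Since $k\ge r$, some $\mathcal H\in\mathbb V^r$ has rank $r$ in every frequency: take a factor supported in one period. Hence almost every $\mathcal H$ does. For such $\mathcal H$, the map $\dot{\mathcal W}\mapsto\dot{\mathcal W}*\mathcal H^\top$ is injective on $\mathbb U^r$. This space has dimension $rkT>N$, so it contains a hidden direction.

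**Step 3: part 2.** For almost every pair, $\mathcal W$ attains the maximum in the definition of $\nu$, and the core rows of $\mathcal H$ have rank $r$ in every frequency.

Take any $\mathcal C\in\mathbb R^{r\times r\times T}$. Members of a core have equal horizontal slices in $\mathcal W$, and hence in $\mathcal W*\mathcal C$. So there is a unique $\dot{\mathcal W}\in\mathbb U^r$ that agrees with $\mathcal W*\mathcal C$ on the cores. Likewise, there is a unique $\dot{\mathcal H}\in\mathbb V^r$ that agrees with $-\mathcal H*\mathcal C^\top$ on the cores. The derivative of $\Phi$ in this direction is
$$\dot{\mathcal X}=(\dot{\mathcal W}-\mathcal W*\mathcal C)*\mathcal H^\top+\mathcal W*(\dot{\mathcal H}+\mathcal H*\mathcal C^\top)^\top .$$
It vanishes at every entry whose user and item both lie in cores.

On core items only the first term remains. Thus $\dot{\mathcal X}=0$ forces $\mathcal W*\mathcal C=\dot{\mathcal W}\in\mathbb U^r$, a condition of codimension $r\nu$ on $\mathcal C$. The tensors $\dot{\mathcal X}$ therefore form a space of dimension at least $r\nu$.

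If fewer than $r\nu$ samples involve a vertex outside the cores, a hidden direction exists. The expected number of such samples is at most $2fN<r\nu/2$. Markov's inequality and Step 1 give the probability bound.

**Step 4: the bound on $\nu$.** Suppose that user $i$ changes community. Some community $a$ contains $i$ in some period $u$, and in at most $T/2$ periods overall. Let the first lateral slice of $\mathcal W$ be the indicator of community $a$ in period $u$, and let all other entries be zero.

For a tube $\mathbf c$ acting on that slice, $\mathcal W*\mathbf c$ has value $\mathbf c_{t-u}$ at user $i$ in period $t$. It vanishes on the cores of all other communities. Membership in $\mathbb U$ thus forces $\mathbf c_{t-u}=0$ whenever $i$ is outside community $a$ in period $t$. These are at least $T/2$ independent conditions, so $\nu\ge T/2$. ∎

### G. Proof of Theorem 4

For both graphs, the average rank and the row coherence equal $k$. By Lemma 1 and the assumption on $k$, Theorem 2 applies to both factors. With probability at least $1-2d^{-2}$, Assumption 1 holds with
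$$\kappa=16,\qquad\mu=C\log d,\qquad K\le C\Big(k+\frac{r\log^2d}{\alpha f}\Big).$$
Then $\kappa^2\mu r^2KT\log d\le C\alpha^{-1}rN^*\log^4d$. Run Algorithm 1 with these values of $\kappa$ and $\mu$, and with $\epsilon_0=c\varepsilon^2$. Since $\|\mathcal X\|_F\ge1/16$, Theorem 1 and Section 4.3 give part 1.

For part 2, Theorem 2 and Lemma 1 give $\nu\ge r(T-1)\ge rT/2$. If $f<1$, the cores are nonempty, and Theorem 3 applies whenever
$$N<\max\Big\{rkT,\ \frac{r^2T}{8f}\Big\}.$$
If $f=1$, this maximum is $rkT$, and part 1 of Theorem 3 suffices. In both cases the maximum is at least $N^*/9$. ∎

## References

Ahmed A, Recht B, Romberg J (2014) Blind deconvolution using convex programming. *IEEE Trans. Inform. Theory* 60(3).

Ahn K, Lee K, Cha H, Suh C (2018) Binary rating estimation with graph side information. *NeurIPS*.

Chen Y (2015) Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61(5).

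Fazel M, Hindi H, Boyd S (2003) Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*.

Foygel R, Srebro N (2011) Concentration-based guarantees for low-rank matrix reconstruction. *COLT*.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guan Y, Dong S, Gao B, Absil PA, Glineur F (2020) Alternating minimization algorithms for graph regularized tensor completion. arXiv:2008.12876.

Haagerup U, Pisier G (1993) Bounded linear operators between C\*-algebras. *Duke Math. J.* 71(3).

Hu Y, Zhang D, Ye J, Li X, He X (2013) Fast and accurate matrix completion via truncated nuclear norm regularization. *IEEE Trans. Pattern Anal. Mach. Intell.* 35(9).

Kilmer ME, Martin CD (2011) Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435(3).

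Lee K, Tian N, Romberg J (2016) Fast and guaranteed blind multichannel deconvolution under a bilinear system model. arXiv:1610.06469.

Li J, Ng MK (2026) Tensor completion using subspace information. arXiv:2609.24501.

Lu C, Feng J, Lin Z, Yan S (2018) Exact low tubal rank tensor recovery from Gaussian measurements. arXiv:1806.02511.

Moulines E, Duhamel P, Cardoso JF, Mayrargue S (1995) Subspace methods for the blind identification of multichannel FIR filters. *IEEE Trans. Signal Process.* 43(2).

Rao N, Yu HF, Ravikumar P, Dhillon IS (2015) Collaborative filtering with graph information: Consistency and scalable methods. *NeurIPS*.

Singer A, Cucuringu M (2010) Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31(4).

Srebro N, Sridharan K, Tewari A (2010) Optimistic rates for learning with a smooth loss. arXiv:1009.3896. Conference version: Smoothness, low noise and fast rates, *NeurIPS*.

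Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12(4).

Wang K, Yi Q, Wang Y, Liao X, Tang S, Yang C (2023) Tensor completion leveraging graph information: A dynamic regularization approach with statistical guarantees. arXiv:2310.02543.

Wang Y, Yang Y, Wang K, Gao S, Liao X (2025) Matrix completion with graph information: A provable nonconvex optimization approach. arXiv:2502.08536.

Xu M, Jin R, Zhou ZH (2013) Speedup matrix completion with side information: Application to multi-label learning. *NeurIPS*.

Yang Y, Ma C (2026) Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

Zhang Z, Aeron S (2017) Exact tensor completion using t-SVD. *IEEE Trans. Signal Process.* 65(6).
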